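# The smallest remainder in linear representations of hazard rate estimators in censored regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a fixed design with $d$ covariates and right censored responses, where the subdensities of the observations are Hölder smooth of order $s$. The optimal rate for estimating the conditional hazard at a point is $\varepsilon_n=n^{-s/(2s+d+1)}$. For $d=1$, $s=2$, Van Keilegom and Veraverbeke wrote a kernel estimator as a sum of independent terms plus a remainder, which they bounded by $O(n^{-1/2}(\log n)^{1/2})$ at the optimal bandwidths. We determine how small the remainder can be when both the rate optimal estimator and the independent terms are chosen freely. For regular designs the answer is $\varepsilon_nn^{-1/2}$ in worst case mean, and $\varepsilon_nn^{-1/2}\log n$ in the sense of complete convergence. In their setting the latter is $n^{-5/6}\log n$. A multiscale estimator attains both orders. If randomization is allowed and the representation need only hold with probability tending to one, uniformly over the model, then the remainder can be removed altogether if and only if $2s<d+1$.

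KEY WORDS: Asymptotic representation; Hazard rate; Hyperbolic cross; Lower bound; Right censoring.

## 1 Introduction

In regression with censored responses, hazard rate estimators are often studied by writing them as a sum of independent terms plus a remainder. This paper asks how small that remainder can be for an estimator which converges at the optimal rate.

We begin with the model. At design points $x_1,\ldots,x_n\in[0,1]^d$ there are survival times $Y_i$ and censoring times $C_i$, all independent. We observe $T_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. At a covariate value $y$, let $S_y$ be the survival function of the observed time, and let $f_y$ and $f^c_y$ be the subdensities of the uncensored and the censored observations. The hazard rate of the response is $\lambda_y=f_y/S_y$. We estimate it at a fixed point $(x,t_0)$, assuming that the subdensities have Hölder smoothness $s>0$. Put

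$$h_n=n^{-1/(2s+d+1)},\qquad \varepsilon_n=h_n^s=(nh_n^{d+1})^{-1/2}.$$

For smoothing weights $w_i(h)$ around $x$ and a kernel $K_0$, define

$$\hat S_h(t)=\sum_{i=1}^n w_i(h)I(T_i\ge t),\qquad \hat f_h(t)=\sum_{i=1}^n w_i(h)\frac{\delta_i}{h}K_0\Big(\frac{t-T_i}{h}\Big).$$

Let $\xi_i$ denote the $i$th term of $\hat f_{h_n}(t_0)$. Smoothing the cumulative hazard estimator of Beran (1981), with both bandwidths equal to $h_n$, gives

$$\hat\lambda_n=\sum_{i=1}^n \xi_i/\hat S_{h_n}(T_i),\tag{1.1}$$

where a term with zero denominator is read as zero.

Representations of particular estimators have a long history. For the Kaplan-Meier estimator see Lo and Singh (1986) and Major and Rejtő (1988). For density and hazard estimators see Diehl and Stute (1988) and Lo, Mack and Wang (1989). Beran's estimator is treated in Van Keilegom and Veraverbeke (1997) and Du and Akritas (2002). Minimax results for the conditional hazard, such as those of Comte, Gaïffas and Guilloux (2011) and Efromovich (2024), concern the estimation error. We know of no earlier lower bound on the remainder in this problem that covers all estimators.

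The closest work is Van Keilegom and Veraverbeke (2001), who studied (1.1) for $d=1$, $s=2$. At the optimal bandwidths the estimation error has order $n^{-1/3}$, and their Theorem 2.1 gives a remainder $O(n^{-1/2}(\log n)^{1/2})$ a.s. One may try to improve this by adjusting the linear term. However, the usual linearization of a ratio leaves the product of the stochastic errors of numerator and denominator. Here that product has order $(nh_n^2)^{-1/2}(nh_n)^{-1/2}=n^{-3/4}$. We show that the true limit is smaller still, namely $n^{-5/6}\log n$.

To include randomized estimators, we attach to each observation an independent uniform variable $U_i$ on $[0,1)$ and write $Z_i=(T_i,\delta_i,U_i)$. A random variable is called *linear* if it has the form

$$A=\sum_{i=1}^n g_i(Z_i).$$

The measurable functions $g_i$ may depend on $n$ and on the unknown distribution. They need not be centred, so a deterministic bias term is part of $A$. Since the design changes with $n$, the data form a triangular array. Almost sure bounds are therefore understood in the sense of complete convergence: the exceptional probabilities must be summable. By the Borel-Cantelli lemmas, this is exactly what is needed for a bound to hold a.s. under every joint law of the rows.

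Our estimator pairs fine details of the numerator with coarse estimates of the denominator, and conversely. This is the hyperbolic cross idea of Smolyak (1963); a related truncation occurs in the higher order estimators of Robins, Li, Tchetgen and van der Vaart (2008). The lower bounds are in the spirit of Bhattacharyya (1946) and of the bias-variance trade-offs of Derumigny and Schmidt-Hieber (2023), but they rest on a coupling and require no moments. The last section uses randomized rounding as in the replicable algorithms of Impagliazzo, Lei, Pitassi and Sorrell (2022).

In Section 2 we state the conditions and construct an estimator with remainder $O(\varepsilon_nn^{-1/2})$ in $L^2$ and $O(\varepsilon_nn^{-1/2}\log n)$ a.s. Section 3 shows that it is rate optimal and compares it with (1.1). In Section 4 we prove that no rate optimal estimator improves either order over the whole model. Section 5 shows that a randomized rate optimal estimator can be exactly linear, with probability tending to one uniformly, if and only if $\varepsilon_n$ is slower than $n^{-1/4}$.

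## 2 Almost sure representation of a multiscale estimator

Let $\|\varphi\|_{(s)}$ be the maximum of the supremum norms of the partial derivatives of $\varphi$ of order less than $s$, and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Distances are in the maximum norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Fix $0<t_0<\tau<1$, $M\ge1$ and $0<\kappa\le1/2$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the distribution, and $n$ is always taken sufficiently large. The conditions are as follows.

(A1) The model $\mathcal P$ consists of all distributions for which $(y,t)\mapsto f_y(t)$ and $(y,t)\mapsto f^c_y(t)$ have $\|\cdot\|_{(s)}$ norm at most $M$ on $[0,1]^{d+1}$, and $S_y(1)\ge\kappa$ for all $y$.

(A2) For $h\ge h_n$, at most $Cnh^d$ design points lie within distance $h$ of $x$.

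(A3) For some $h_*>0$ and all $h_n\le h\le h_*$, we have $|w_i(h)|\le C/(nh^d)$, $w_i(h)=0$ if $|x_i-x|>Ch$, and $|\sum_iw_i(h)\varphi(x_i)-\varphi(x)|\le Ch^s\|\varphi\|_{(s)}$ for all $\varphi$.

(A4) $K_0$ is Lipschitz, vanishes outside $[-1,1]$ and has integral one. Its moments of orders $1,\ldots,\lceil s\rceil-1$ are zero.

For $d=1$, $s\le2$ and $0<x<1$, conditions (A2) and (A3) hold for the design and the Gasser-Müller weights of Van Keilegom and Veraverbeke (2001). For all $d$ and $s$ they hold for local polynomial weights on a regular grid. We may assume $h_*\le\min(t_0,\tau-t_0,1-\tau)$. Write $\bar S_h=E\hat S_h$ and $\bar f_h=E\hat f_h$.

**Lemma 2.1** *Assume (A1)-(A4). The following hold for all $P\in\mathcal P$, $h_n\le h\le h_*$ and $0\le t\le\tau$.*

*(i) $|\bar S_h(t)-S_x(t)|\le Ch^s$, $|\bar f_h(t)|\le C$ and $|\bar f_h(t_0)-f_x(t_0)|\le Ch^s$.*

*(ii) The variables $(nh^d)^{1/2}(\hat S_h-\bar S_h)(t)$ and $(nh^{d+1})^{1/2}(\hat f_h-\bar f_h)(t)$ have fourth moments at most $C$. With probability at least $1-n^{-11}$, both are at most $C(\log n)^{1/2}$ in absolute value on all of $[0,\tau]$.*

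**Proof.** Part (i) follows from (A2)-(A4) and Taylor's formula. The terms of $\hat f_h(t)$ are bounded by $C/(nh^{d+1})$, and so is the sum of their second moments. The same holds for $\hat S_h(t)$ with $C/(nh^d)$. Since $nh^{d+1}\ge\varepsilon_n^{-2}$, this gives the moment bounds. Bernstein's inequality gives the probability bound on a grid of mesh $n^{-3}$. To pass to all $t$, note that $\hat f_h$ is Lipschitz with constant $Ch^{-2}\le Cn$. For $\hat S_h$, treat the positive and negative weights separately; each part is monotone and has a Lipschitz mean. ∎

We now define the estimator. Let $\nu=1+1/(2d)$, and let $k_n$ be the largest integer with $2^{k_n}h_n\le h_*$. Given a coarse bandwidth $a\in[h_n,h_*/2]$, put

$$a_k=\max(2^{-\nu k}a,\,h_n),\qquad b_k=2^kh_n\qquad(0\le k\le k_n).$$

Thus $a_k$ decreases from $a$ to $h_n$, while $b_k$ increases. Suppressing $t$, consider the random polynomial

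$$\hat\Sigma(z)=\hat S_{a_0}+\sum_{k=1}^{k_n}(\hat S_{a_k}-\hat S_{a_{k-1}})z^k .$$

The first Taylor coefficients of $1/\hat\Sigma$ at zero are

$$\hat c_0=1/\hat S_{a_0},\qquad \hat c_k=-\hat c_0\sum_{j=1}^k(\hat S_{a_j}-\hat S_{a_{j-1}})\hat c_{k-j}.$$

The estimator is

$$\tilde\lambda_n(t)=\sum_{k=0}^{k_n}\hat c_k(t)\hat f_{b_k}(t),\tag{2.1}$$

truncated to $[-n,n]$, and set to zero if $\hat S_{a_0}(t)=0$. It does not use the $U_i$.

Let $\Sigma=E\hat\Sigma$ and $\mathcal E=\hat\Sigma-\Sigma$. Denote by $c_k$ and $L_k$ the Taylor coefficients of $1/\Sigma$ and $-\mathcal E/\Sigma^2$. The $c_k$ are nonrandom and the $L_k$ are linear. Hence

$$A_n(t)=\sum_{k=0}^{k_n}\big(c_k\hat f_{b_k}+L_k\bar f_{b_k}\big)\tag{2.2}$$

is linear.

**Theorem 2.2** *Assume (A1)-(A4). There is an $a_*>0$ with the following property. Let $h_n^{1/(8d)}\le a\le a_*$ and $\omega_n=(na^d)^{-1/2}$. Then, for all $P\in\mathcal P$,*

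$$\sup_{0\le t\le\tau}\|\tilde\lambda_n(t)-A_n(t)\|_2\le C\varepsilon_n\omega_n,$$

$$P\Big(\sup_{0\le t\le\tau}|\tilde\lambda_n(t)-A_n(t)|>C\varepsilon_n\omega_n\log n\Big)\le n^{-10}.$$

*In particular, for $a=a_*$ the remainder is $O(\varepsilon_nn^{-1/2})$ in $L^2$ and $O(\varepsilon_nn^{-1/2}\log n)$ a.s.*

**Proof.** We apply Cauchy's inequalities to the deterministic part on a large disc and to the random part on a small one. The radii are

$$R_1=2^{s(1+\nu)/2}\in(2^s,2^{\nu s}),\qquad R_0=2^{-(4d+3)/8}.$$

By Lemma 2.1(i), the constant term of $\Sigma$ is within $Ca^s$ of $S_x(t)$. For $k\ge1$, its $k$th coefficient is at most $Ca^s2^{-\nu sk}$ in absolute value. So if $a_*$ is small enough,

$$|\Sigma(z)-S_x(t)|\le Ca^s\le\kappa/2\qquad(|z|\le R_1).$$

On this disc $|\Sigma|\ge\kappa/2$ and $|1/\Sigma-1/S_x(t)|\le Ca^s$. Therefore

$$|c_0-1/S_x(t)|\le Ca^s,\qquad |c_k|\le Ca^sR_1^{-k}\quad(k\ge1),\qquad \sum_{k=0}^\infty c_k=\frac1{\Sigma(1)}=\frac1{\bar S_{h_n}}.\tag{2.3}$$

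Next, write $\mathcal E(z)=\sum_k\mathcal E_kz^k$ and $e_n=\sum_k|\mathcal E_k|R_0^k$. By Lemma 2.1(ii),

$$\|\mathcal E_k\|_4\le C\omega_n2^{k(4d+2)/8},\qquad \|\hat f_{b_k}-\bar f_{b_k}\|_4\le C\varepsilon_n2^{-k(4d+4)/8}.$$

With $e_n'=\sum_kR_0^{-k}|\hat f_{b_k}-\bar f_{b_k}|$, summing two geometric series of ratio $2^{-1/8}$ gives

$$\|e_n\|_4\le C\omega_n,\qquad \|e_n'\|_4\le C\varepsilon_n.\tag{2.4}$$

The lower bound on $a$ gives

$$\omega_n\sum_{k\le k_n}R_0^{-k}\le C\omega_nh_n^{-(4d+3)/8}=C\varepsilon_na^{-d/2}h_n^{1/8}\le C\varepsilon_nh_n^{1/16}.\tag{2.5}$$

Let $G$ be the event that the uniform bounds of Lemma 2.1(ii) hold for all the bandwidths $a_k$ and $b_k$. Then $P(G^c)\le n^{-10}$. On $G$, uniformly in $t$ and $k$,

$$e_n\le C\omega_n(\log n)^{1/2}\le\kappa/4,\qquad e_n'\le C\varepsilon_n(\log n)^{1/2},\qquad|\hat f_{b_k}|\le C.\tag{2.6}$$

For $|z|\le R_0$ we have $|\mathcal E(z)|\le e_n$, so $|L_k|\le Ce_nR_0^{-k}$ on the whole sample space. On $G$ we also have $|\hat\Sigma|\ge\kappa/4$ on this disc, and

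$$\frac1{\hat\Sigma}=\frac1\Sigma-\frac{\mathcal E}{\Sigma^2}+\frac{\mathcal E^2}{\Sigma^2\hat\Sigma}.$$

Hence $\hat c_k=c_k+L_k+Q_k$ with $|Q_k|\le Ce_n^2R_0^{-k}$. By (2.3), (2.5) and (2.6), the sum (2.1) is bounded on $G$, so the truncation is inactive there. Thus, on $G$,

$$|\tilde\lambda_n-A_n|=\Big|\sum_{k\le k_n}\big\{L_k(\hat f_{b_k}-\bar f_{b_k})+Q_k\hat f_{b_k}\big\}\Big|\le Ce_ne_n'+Ce_n^2\,\frac{\varepsilon_n}{\omega_n},$$

where we used (2.5). Together with (2.6) this proves the probability bound. Together with (2.4) it proves the $L^2$ bound on $G$.

Finally, $\|A_n\|_4\le C$ by (2.3)-(2.5). So the contribution of $G^c$ to the $L^2$ norm is at most $(n+C)n^{-10/4}$, which is smaller than $\varepsilon_n\omega_n$. ∎

## 3 Rate of convergence and asymptotic normality

From now on all functions are evaluated at $t_0$ unless an argument is shown. Write $\lambda=\lambda_x(t_0)$, $S=S_x(t_0)$ and

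$$\zeta_n=\hat f_{h_n}-\bar f_{h_n}=\sum_i(\xi_i-E\xi_i).$$

The symbols $O_P$ and $o_P$ are uniform over $\mathcal P$. We call a sequence of estimators $\hat\theta_n=\hat\theta_n(Z_1,\ldots,Z_n)$ *rate optimal* if, for some constant $\Gamma$ and all large $n$,

$$\sup_{P\in\mathcal P}P(|\hat\theta_n-\lambda|>\Gamma\varepsilon_n)\le1/20.\tag{3.1}$$

**Theorem 3.1** *Under the assumptions of Theorem 2.2 there are nonrandom $\tilde\beta_n$ and $\beta_n$, bounded in absolute value by $C\varepsilon_n$, such that*

$$\|\tilde\lambda_n-\lambda-\tilde\beta_n-\zeta_n/S\|_2\le C\varepsilon_n(a^s+h_n^{1/16}),\tag{3.2}$$

$$\hat\lambda_n-\lambda-\beta_n-\zeta_n/S=O_P\big(\varepsilon_nh_n^{\min(s,1/3)}\big).\tag{3.3}$$

*In particular, both estimators are rate optimal.*

**Proof.** By Theorem 2.2 and (2.5), it suffices to prove (3.2) with $A_n$ in place of $\tilde\lambda_n$. Take $\tilde\beta_n=\sum_{k\le k_n}c_k\bar f_{b_k}-\lambda$. By Lemma 2.1(i) and (2.3),

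$$|\tilde\beta_n|\le C\varepsilon_n\sum_{k\le k_n}|c_k|2^{ks}+C\sum_{k>k_n}|c_k|+C|1/\bar S_{h_n}-1/S|\le C\varepsilon_n,$$

because $R_1>2^s$. Again by (2.3), the sum $\sum_kc_k(\hat f_{b_k}-\bar f_{b_k})$ is within $Ca^s\varepsilon_n$ of $\zeta_n/S$ in $L^2$. The remaining term $\sum_kL_k\bar f_{b_k}$ has $L^2$ norm at most $C\varepsilon_nh_n^{1/16}$, by (2.4) and (2.5). This proves (3.2).

For (3.3), note that $\sum_iE|\xi_i|\le C$ and $\sum_iE\xi_i^2\le C\varepsilon_n^2$. Lemma 2.1 gives

$$\hat\lambda_n=\sum_i\xi_i/\bar S_{h_n}(T_i)+O_P\big(\varepsilon_n(h_n\log n)^{1/2}\big).$$

The sum has mean

$$\int\frac1{h_n}K_0\Big(\frac{t_0-u}{h_n}\Big)\frac{\sum_iw_i(h_n)f_{x_i}(u)}{\bar S_{h_n}(u)}\,du=:\lambda+\beta_n.$$

The last ratio in the integrand is $\lambda_x(u)+O(\varepsilon_n)$, and $\|\lambda_x\|_{(s)}\le C$. Hence $|\beta_n|\le C\varepsilon_n$. When $\xi_i\ne0$ we have $|\bar S_{h_n}(T_i)-S|\le C(h_n^s+h_n)$. So the centred sum is within $C\varepsilon_n(h_n^s+h_n)$ of $\zeta_n/S$ in $L^2$, which proves (3.3). Rate optimality follows from $\|\zeta_n\|_2\le C\varepsilon_n$. ∎

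**Remark 3.2** *If $a\to0$, the two estimators differ by a nonrandom shift of order $\varepsilon_n$ plus $o_P(\varepsilon_n)$. Suppose that the conditions of Theorem 4.1 of Van Keilegom and Veraverbeke (2001) also hold. Then $n^{1/3}(\tilde\lambda_n-\lambda-\tilde\beta_n+\beta_n)$ has the normal limit given there, and in particular the same asymptotic variance. The price in Theorem 2.2 is the factor $a^{-d/2}$, which may grow as slowly as we wish.*

## 4 Lower bounds for the remainder

The bounds already hold on a smooth family in which the covariate has no effect. Let $\psi$ be a $C^\infty$ probability density supported in $(0,t_0/2)$. Choose $0<v_0\le1/8$ with $2v_0\|\psi\|_{(s)}\le1$. For $v\in V=[v_0,2v_0]$ define $P^v$ by

$$f_y(t)=\tfrac14I(0\le t\le1)+(\tfrac34-v)I(1<t\le2),\qquad f_y^c(t)=v\psi(t).$$

This law, like its perturbation below, is generated by independent survival and censoring times with hazard rates $f_y/S_y$ and $f_y^c/S_y$ on $[0,2)$. We have $P^v\in\mathcal P$, and $S_x(t_0)$ equals $S^v=1-t_0/4-v$.

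**Theorem 4.1** *Assume (A1) and (A2), and let $\hat\theta_n$ be rate optimal. Let $\inf_A$ denote the infimum over all linear $A$. There is a $c>0$ such that, for all large $n$,*

*(a)* $\displaystyle\sup_{v\in V}\inf_AE^v|\hat\theta_n-A|\ge c\,\varepsilon_nn^{-1/2}$,

*(b)* $\displaystyle\sup_{v\in V}\inf_AP^v\big(|\hat\theta_n-A|>c\,\varepsilon_nn^{-1/2}\big)\ge c\min(1,\varepsilon_n^{-2}n^{-1/2})$.

*Moreover,*

*(c) for every positive sequence $r_n=o(\varepsilon_nn^{-1/2}\log n)$ there is a $v\in V$, not depending on $n$, with*

$$\sum_n\inf_AP^v(|\hat\theta_n-A|>r_n)=\infty.$$

If the rows of the array are independent, (c) says that under $P^v$ the remainder of any linear representation exceeds $r_n$ infinitely often, almost surely.

The idea of the proof is as follows. An accurate estimator must respond to a bump in the subdensity at $(x,t_0)$ with slope about $1/S^v$. Its linear part must therefore change as $v$ crosses $V$. But over a step of length $n^{-1/2}$ in $v$, the linear part can only change by about the size of the remainder.

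We need three lemmas. The first collects standard facts; the blocking argument in (ii) is taken from Montgomery-Smith (1990).

**Lemma 4.2** *Let $X_1,\ldots,X_n$ be independent and symmetric, with sum $X$, and let $\rho>0$.*

*(i) If $p=P(|X|>\rho)\le1/8$, then $\sum_iP(|X_i|>\rho)\le3p$ and $\sum_iE\min(X_i^2,\rho^2)\le11\rho^2$.*

*(ii) If $\sum_iP(|X_i|>\rho)\ge m\ge8$, then for every integer $1\le j\le m/2$,*

$$P\big(|X|\ge\rho(jm)^{1/2}/4\big)\ge\tfrac12(3/32)^j.$$

**Proof.** (i) Lévy's inequality states that $P(\max_i|X_i|>\rho)\le2p$ (Ledoux and Talagrand (1991), Proposition 2.3). Hence $\sum_iP(|X_i|>\rho)\le-\log(1-2p)\le3p$.

Put $X'=\sum_iX_iI(|X_i|\le\rho)$ and $\sigma^2=EX'^2$. Since $2X'-X$ has the law of $X$, we have $P(|X'|>\rho)\le2p\le1/4$. Also $EX'^4\le3\sigma^4+\rho^2\sigma^2$. If $\sigma^2\ge10\rho^2$, the Paley-Zygmund inequality would give $P(|X'|>\rho)\ge0.81/3.1>1/4$. So $\sigma^2<10\rho^2$, and the second claim follows.

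(ii) By Chebyshev's inequality, with probability at least $1/2$ there are at least $m/2$ indices with $|X_i|>\rho$. Condition on absolute values for which this happens. Split all indices into $j$ groups, each containing at least $m/(4j)$ such indices. The signs are independent and uniform. By Paley-Zygmund and symmetry, each group sum is at least $\frac12\rho(m/(4j))^{1/2}$ with probability at least $3/32$. The groups are independent, which gives the claim. ∎

Fix $\Delta>0$ and put $D=(40\Gamma+41)/\Delta$, with $\Gamma$ as in (3.1). Let $\Phi(y,t)$ be a $C^\infty$ function supported in $[-1,1]^{d+1}$ and even in $t$, with $|\Phi|\le1$, $\Phi(0,0)=1$ and $\int\Phi(y,t)\,dt=0$ for all $y$. Set

$$\phi_n(y,t)=D\varepsilon_n\Phi\Big(\frac{y-x}{Bh_n},\frac{t-t_0}{Bh_n}\Big).$$

We take the constant $B\ge1$ so large that $\|\phi_n\|_{(s)}\le1/2$ for large $n$. Let $P_*^v\in\mathcal P$ be obtained from $P^v$ by adding $\phi_n$ to $f$. This leaves $S_x(t_0)$ unchanged and raises $\lambda$ by $D\varepsilon_n/S^v$.

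Say that observation $i$ is *in the window* if $|x_i-x|\le Bh_n$ and $|T_i-t_0|\le Bh_n$. The probability $\pi_i$ of this event is the same under all $P^v$ and $P^v_*$. By (A2),

$$\sum_i\pi_i\le C\varepsilon_n^{-2}.\tag{4.1}$$

The conditional law of $Z_i$ inside the window does not depend on $v$. The conditional law outside does not depend on the perturbation. We can therefore generate the data from the following independent variables:

- $J_i$ is Bernoulli with parameter $\pi_i$.
- $W_i$ and $W_i'$ have the law of $Z_i$ given $|T_i-t_0|\le Bh_n$ under $P^v$.
- $W_i^*$ has density $1+\ell_i$ with respect to that law, where $\ell_i(t,\delta,u)=4\phi_n(x_i,t)$. Note that $|\ell_i|\le4D\varepsilon_n\le1/2$.
- $O_i^v$ has the law of $Z_i$ under $P^v$, given that it is outside the window.

Let $Z^v$ be the sample whose $i$th entry is $W_i$ if $J_i=1$ and $O_i^v$ otherwise. Define $Z'^v$ and $Z^{*v}$ in the same way from $W_i'$ and $W_i^*$. The first two samples have law $P^v$, and the third has law $P_*^v$.

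Given linear variables $A^v=\sum_ig_i^v$, put

$$\gamma^v(r)=P^v(|\hat\theta_n-A^v|>r),\qquad X_i^v=J_i\{g_i^v(W_i)-g_i^v(W_i')\}.$$

Then $\sum_iX_i^v=A^v(Z^v)-A^v(Z'^v)$. The $X_i^v$ depend only on $(J_i,W_i,W_i')$, so they are defined for all $v$ on one probability space and are independent over $i$. Exchanging $W_i$ and $W_i'$ shows that $X_i^v$ and $X_i^v-X_i^{v'}$ are symmetric.

**Lemma 4.3** *For $v,v'\in V$ and $r>0$,*

$$P\Big(\Big|\sum_i(X_i^v-X_i^{v'})\Big|>4r\Big)\le4\exp\{2n(v-v')^2/v_0^2\}\,\{\gamma^v(r)+\gamma^{v'}(r)\}.$$

**Proof.** Let $u=|v-v'|/v_0\le1$. The likelihood ratio of $O_i^{v'}$ to $O_i^v$ is within $u$ of one. Their Hellinger affinity is therefore at least $1-u^2/2\ge e^{-u^2}$. Recall Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ (Tsybakov (2009), Lemma 2.3). It allows us to couple the vectors $O^v$ and $O^{v'}$, independently of $(J,W,W')$, so that they agree with probability at least $\frac12e^{-2nu^2}$.

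When they agree, $Z^v=Z^{v'}$ and $Z'^v=Z'^{v'}$. Then $\sum_i(X_i^v-X_i^{v'})$ equals

$$(A^v-\hat\theta_n)(Z^v)-(A^v-\hat\theta_n)(Z'^v)-(A^{v'}-\hat\theta_n)(Z^{v'})+(A^{v'}-\hat\theta_n)(Z'^{v'}).$$

This expression exceeds $4r$ in absolute value with probability at most $2\gamma^v(r)+2\gamma^{v'}(r)$. Since $\sum_i(X_i^v-X_i^{v'})$ is independent of the event of agreement, the lemma follows. ∎

**Lemma 4.4** *There are $\gamma_0,c_0>0$, depending on $\Delta$ but not on $n$, with the following property. If $|v-v'|\ge\Delta$, $\gamma^v(\varepsilon_n)\le\gamma_0$ and $\gamma^{v'}(\varepsilon_n)\le\gamma_0$, then*

$$\sum_iP\big(|X_i^v-X_i^{v'}|>c_0\varepsilon_n^2\big)\ge c_0\varepsilon_n^{-2}.\tag{4.2}$$

**Proof.** Let $w\in\{v,v'\}$ and $\rho=2(\Gamma+1)\varepsilon_n$. By (4.1), the likelihood ratio of the whole sample satisfies

$$E^w(dP_*^w/dP^w)^2\le\exp\Big(16D^2\varepsilon_n^2\sum_i\pi_i\Big)\le C.$$

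By the Cauchy-Schwarz inequality, if $\gamma_0$ is small then $|\hat\theta_n-A^w|>\varepsilon_n$ has probability at most $1/80$ under both $P^w$ and $P_*^w$. By (3.1), under each of these laws $A^w$ is within $\rho/2$ of the corresponding hazard rate, except with probability $1/16$. With $X_i^{*w}=J_i\{g_i^w(W_i^*)-g_i^w(W_i')\}$, this gives

$$P\Big(\Big|\sum_iX_i^w\Big|>\rho\Big)\le\frac18,\qquad P\Big(\Big|\sum_iX_i^{*w}-\frac{D\varepsilon_n}{S^w}\Big|>\rho\Big)\le\frac18.\tag{4.3}$$

Let $\chi(u)=\max(-\rho,\min(u,\rho))$. Apply Lemma 4.2(i) to the $X_i^w$, and use $1+\ell_i\le3/2$. We obtain

$$\sum_iP(|X_i^{*w}|>\rho)\le9/16,\qquad\sum_iE\chi(X_i^{*w})^2\le17\rho^2.$$

Since $X_i^w$ is symmetric,

$$\mu^w:=\sum_iE\chi(X_i^{*w})=\sum_iE\{\chi(X_i^w)\ell_i(W_i)\}.$$

By Chebyshev's inequality, $|\sum_i\chi(X_i^{*w})-\mu^w|>9\rho$ has probability less than $1/4$. As $1/8+9/16+1/4<1$, there is an outcome at which this event fails, no $X_i^{*w}$ is changed by $\chi$, and the second event in (4.3) fails. Hence

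$$|\mu^w-D\varepsilon_n/S^w|\le10\rho.$$

Now $|1/S^v-1/S^{v'}|\ge\Delta$, so $|\mu^v-\mu^{v'}|\ge D\Delta\varepsilon_n-20\rho=\varepsilon_n$. Put $H_i=|\chi(X_i^v)-\chi(X_i^{v'})|$. The bound on $\ell_i$ gives $\sum_iEH_i\ge1/(4D)$, while Lemma 4.2(i) gives $\sum_iEH_i^2\le44\rho^2$. Since $H_i=0$ unless $J_i=1$,

$$\frac1{4D}\le c_0\varepsilon_n^2\sum_i\pi_i+\Big\{44\rho^2\sum_iP(H_i>c_0\varepsilon_n^2)\Big\}^{1/2}.$$

By (4.1), the first term on the right is at most $1/(8D)$ for all small $c_0$. The last sum is then at least $(8D)^{-2}(44\rho^2)^{-1}$, which exceeds $c_0\varepsilon_n^{-2}$ for small $c_0$. Finally, $H_i\le|X_i^v-X_i^{v'}|$. ∎

Combining (4.2) with Lemma 4.2(ii), and writing $c_1=c_0^{3/2}/4$, we get

$$P\Big(\Big|\sum_i(X_i^v-X_i^{v'})\Big|\ge c_1\varepsilon_nj^{1/2}\Big)\ge\tfrac12(3/32)^j\qquad(1\le j\le\log n).\tag{4.4}$$

**Proof of Theorem 4.1.** For (a) and (b) take $\Delta=v_0$, $N=\lceil n^{1/2}\rceil$ and $v_k=v_0(1+k/N)$ for $0\le k\le N$. Put $\eta_{ik}=X_i^{v_k}-X_i^{v_{k-1}}$. For neighbouring grid points, the factor in Lemma 4.3 is at most $4e^2<30$.

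(a) Suppose that $A^{v_k}$ can be chosen with $E^{v_k}|\hat\theta_n-A^{v_k}|\le r$ for all $k$, where $r\le\gamma_0\varepsilon_n$. Integrating the bound of Lemma 4.3 gives $E|\sum_i\eta_{ik}|\le240r$. By Markov's inequality, Lemma 4.4 applies to $v_0$ and $v_N$. So (4.4) with $j=1$ yields

$$\tfrac3{64}c_1\varepsilon_n\le E\Big|\sum_i(X_i^{v_N}-X_i^{v_0})\Big|\le240Nr.$$

This proves (a).

(b) Let $r=c\,\varepsilon_nn^{-1/2}$ and $\gamma=c\min(1,\varepsilon_n^{-2}n^{-1/2})$, with $c\le\min(\gamma_0,1/480)$. Suppose that $A^{v_k}$ can be chosen with $\gamma^{v_k}(r)\le\gamma$ for all $k$. By Lemma 4.3, $P(|\sum_i\eta_{ik}|>4r)\le60\gamma\le1/8$. Lemma 4.2(i) then gives

$$\sum_iP(|\eta_{ik}|>4r)\le180\gamma,\qquad\sum_iE\min(\eta_{ik}^2,16r^2)\le176r^2.$$

If $|X_i^{v_N}-X_i^{v_0}|>c_0\varepsilon_n^2$, then either some $|\eta_{ik}|$ exceeds $4r$, or $N\sum_k\min(\eta_{ik}^2,16r^2)>c_0^2\varepsilon_n^4$. By (4.2) and Markov's inequality,

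$$c_0\varepsilon_n^{-2}\le180N\gamma+\frac{176N^2r^2}{c_0^2\varepsilon_n^4}\le\Big(360c+\frac{704c^2}{c_0^2}\Big)\varepsilon_n^{-2}.$$

This is false for small $c$, which proves (b).

(c) The function $q_n(v)=\inf_AP^v(|\hat\theta_n-A|>r_n)$ is continuous, because the law of the sample is continuous in $v$ for the total variation distance. Suppose that $\sum_nq_n(v)<\infty$ for all $v\in V$. By Baire's theorem, the sum is bounded on some interval $[w,w+2\Delta]\subset V$. We use this $\Delta$ in the construction above. The integrals of $q_n$ over the interval are summable, so they are at most $1/n$ for infinitely many $n$. Consider a large $n$ of this kind.

Put $\sigma=\frac14v_0(n^{-1}\log n)^{1/2}$ and $N=\lceil\Delta/\sigma\rceil$. Averaging over $u\in[0,\sigma)$, we find a grid $u_k=w+u+k\sigma$, $0\le k\le N$, with

$$\sum_kq_n(u_k)\le(n\sigma)^{-1}=o(n^{-1/2}).$$

Choose $A^{u_k}$ with $\sum_k\gamma^{u_k}(r_n)\le n^{-1/2}$. The factor in Lemma 4.3 is now $4n^{1/8}$, so

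$$P\Big(\Big|\sum_i(X_i^{u_N}-X_i^{u_0})\Big|>4Nr_n\Big)\le8n^{-3/8}.$$

Since $r_n\le\varepsilon_n$, Lemma 4.4 applies to $u_0$ and $u_N$. Take $j=\lfloor(\log n)/10\rfloor$ in (4.4). The right side is then at least $\frac12n^{-1/4}$, which exceeds $8n^{-3/8}$. Therefore $4Nr_n\ge c_1\varepsilon_nj^{1/2}$. It follows that $r_n\ge c\,\varepsilon_nn^{-1/2}\log n$ for infinitely many $n$, a contradiction. ∎

**Remark 4.5** *Under (A1)-(A4), Theorems 2.2, 3.1 and 4.1 show that the best remainder of a rate optimal estimator, divided by $\varepsilon_n$, has order $n^{-1/2}$ in worst case mean and $n^{-1/2}\log n$ a.s. Neither the number of covariates nor the smoothness affects these orders. For $d=1$, $s=2$ the remainders themselves are $n^{-5/6}$ and $n^{-5/6}\log n$.*

## 5 A representation without remainder

The probability in Theorem 4.1(b) is bounded away from zero when $2s\ge d+1$. Below this threshold the bound tends to zero, and the next result shows that this reflects a real change in the problem.

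**Theorem 5.1** *Assume (A1)-(A4). A rate optimal estimator $\lambda_n^*$, possibly depending on the $U_i$, such that*

$$\sup_{P\in\mathcal P}\inf_AP(\lambda_n^*\ne A)\to0$$

*exists if and only if $2s<d+1$. In that case it can be chosen with $\lambda_n^*=\hat\lambda_n+o_P(\varepsilon_n)$.*

**Proof.** If $2s\ge d+1$, then $\varepsilon_n^{-2}n^{-1/2}\ge1$, and Theorem 4.1(b) excludes such an estimator. Assume now that $2s<d+1$, so that $\varepsilon_n^{-2}n^{-1/2}$ is a negative power of $n$.

For $\eta>0$ and a uniform variable $U$, define $[y]_{\eta,U}=\eta\lfloor y/\eta+U\rfloor$. For real $y$ and $y'$,

$$E[y]_{\eta,U}=y,\qquad|[y]_{\eta,U}-y|\le\eta,\qquad P([y]_{\eta,U}\ne[y']_{\eta,U})\le|y-y'|/\eta.\tag{5.1}$$

Take $a=1/\log n$, $\eta=a^{s/2}$ and $\omega_n=(na^d)^{-1/2}$. Put

$$\hat q=1/\max(\hat S_a,\kappa/2),\qquad\bar q=1/\bar S_a,$$

$$\hat\alpha=\hat\lambda_n-\hat q\hat f_{h_n},\qquad\bar\alpha=\lambda+\beta_n-\bar q\bar f_{h_n}.$$

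By Lemma 2.1, $\hat q-\bar q=O_P(\omega_n)$ and $|\bar q-1/S|\le Ca^s$. By (3.3),

$$\hat\alpha-\bar\alpha=(1/S-\bar q)\zeta_n-(\hat q-\bar q)\hat f_{h_n}+O_P\big(\varepsilon_nh_n^{\min(s,1/3)}\big)=O_P(\eta^2\varepsilon_n).$$

Define

$$\lambda_n^*=\sum_i\xi_i[\hat q]_{\eta,U_i}+[\hat\alpha]_{\eta\varepsilon_n,U_1},\qquad A=\sum_i\xi_i[\bar q]_{\eta,U_i}+[\bar\alpha]_{\eta\varepsilon_n,U_1}.$$

Since $\bar q$ and $\bar\alpha$ are nonrandom, $A$ is linear.

Condition on all the $(T_i,\delta_i)$. By (5.1), the sum $\sum_i\xi_i([\hat q]_{\eta,U_i}-\hat q)$ has conditional mean zero and conditional variance at most $\eta^2\sum_i\xi_i^2=O_P(\eta^2\varepsilon_n^2)$. Rounding changes $\hat\alpha$ by at most $\eta\varepsilon_n$. Hence $\lambda_n^*-\hat\lambda_n=O_P(\eta\varepsilon_n)$, and $\lambda_n^*$ is rate optimal.

By (A1)-(A4), the number of nonzero $\xi_i$ has mean at most $Cnh_n^{d+1}=C\varepsilon_n^{-2}$. By (5.1), the conditional probability that $\lambda_n^*\ne A$ is at most

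$$\#\{i:\xi_i\ne0\}\,\frac{|\hat q-\bar q|}{\eta}+\frac{|\hat\alpha-\bar\alpha|}{\eta\varepsilon_n}=O_P\Big(\frac{\varepsilon_n^{-2}\omega_n}{\eta}+\eta\Big)=o_P(1).$$

A conditional probability is bounded by one, so its expectation tends to zero uniformly over $\mathcal P$. ∎

**Remark 5.2** *For $s=2$ the remainder can be removed in this sense with four or more covariates, but not with three or fewer. With one covariate it can be removed exactly when $s<1$. By Theorem 4.1(c), the exceptional probabilities cannot be summable for every $P\in\mathcal P$. Below the threshold, representations in probability and almost sure representations therefore have different limits.*
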